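\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Complex stable phase retrieval in half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every $n$-dimensional subspace of a complex Banach lattice without disjoint pairs has a subspace of dimension $\lceil n/2\rceil$ doing phase retrieval, and that this is optimal. The stable version, for any proportion smaller than $1/2$ and with a constant independent of $n$, holds exactly in the Banach lattices of finite cotype.
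\end{abstract}

\maketitle

\section{Introduction}

Many instruments, notably those used in diffraction imaging, record the intensity of a wave and lose its phase. Phase retrieval is the problem of recovering the wave from such data, up to a constant factor of modulus one. Its stable version also requires that small errors in the data cause only small errors in the reconstruction. When the measurements do not suffice, a usual remedy is to restrict the class of admissible signals, and one would like to know how severe the restriction has to be.

The problem was formulated for frames in \cite{BCE} and for subspaces of Banach lattices in \cite{FOPT}. We work in the latter setting, with \cite{LT} as a general reference. Throughout, $X=\hat X+i\hat X$ is the complexification of a real Banach lattice $\hat X$, and subspaces and dimensions are complex unless otherwise stated. The ideal generated by a finite dimensional subspace $E\subseteq X$ is principal, so Kakutani's theorem identifies it with a space $C(\Omega)$, preserving moduli and conjugates. We always regard $E$ in this way, keeping on $C(\Omega)$ the norm inherited from $X$. In particular, we can multiply elements of $E$ and of $\overline E=\{\overline f:f\in E\}$.

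We will need the following dichotomy from \cite[Section 1.f]{LT}. If $X$ has finite cotype, then it is \emph{$q$-concave} for some $1<q<\infty$: there is $M\geq1$ such that
\[
\Big(\sum_j\|x_j\|^q\Big)^{1/q}\leq M\Big\|\Big(\sum_j|x_j|^q\Big)^{1/q}\Big\|
\]
for all finite families $(x_j)$. Otherwise, for every $m$ there are $m$ disjoint positive vectors in $X$ which are $2$-equivalent to the unit vector basis of $\ell_\infty^m$.\\

Let us now fix the terminology. Write $f\sim g$ when $f=\lambda g$ with $|\lambda|=1$. A subspace $E$ does \emph{phase retrieval (PR)} when the map $\Phi:E/{\sim}\to X_+$, $\Phi[f]=|f|$, is injective. It does \emph{$C$-stable phase retrieval ($C$-SPR)}, where $C\geq1$, when
\[
\min_{|\lambda|=1}\|f-\lambda g\|\leq C\,\big\||f|-|g|\big\|\qquad\text{for all }f,g\in E.
\]
A \emph{disjoint pair} consists of non-zero vectors with $|f|\wedge|g|=0$, and an \emph{$\eps$-almost disjoint pair} of norm one vectors with $\||f|\wedge|g|\|\leq\eps$. For real scalars, these pairs are the only obstructions to PR and SPR \cite{FOPT}. For complex scalars, Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH} showed that one has to exclude a larger class. For PR, these are the linearly independent \emph{perpendicular pairs}, defined by $\re(u\overline v)=0$. For SPR, they are the uniformly separated normalized pairs with $\||\re(u\overline v)|^{1/2}\|$ arbitrarily small.

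We ask how far apart the two obstructions are. \emph{If $E$ has no (almost) disjoint pairs, how many dimensions must be given up to get rid of the (almost) perpendicular ones?} In the next section we show that the answer is one half. For PR this holds in every Banach lattice (Theorem~\ref{thm:PR}). Our main result, Theorem~\ref{thm:main}, concerns SPR with constants independent of the dimension. If $X$ has finite cotype, any proportion smaller than $1/2$ can be kept. If it does not, no fixed proportion can be guaranteed.

\section{Large subspaces doing stable phase retrieval in Banach lattices}

A frame $(\vp_j)_{j\in J}$ for $\C^n$ has the \emph{complement property} if, however $J$ is split in two, one of the two subfamilies spans $\C^n$. Equivalently, the range of its analysis operator has no disjoint pairs. This condition and its quantitative form, the \emph{strong complement property}, characterize real PR and SPR \cite{BCE,BCMN}. For complex frames they are only necessary (see the discussion in \cite{CGH}). The results below show that they become sufficient once the dimension is halved.

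Subspaces on which given measurements do PR have been studied before. Their largest dimension was determined for real frames in \cite{HJLS}, and \cite{BDES} shows that the power spectrum determines the signals of a generic subspace of $\R^n$ of dimension at most $n/4$. In the complex case, a generic $d$-dimensional subspace of the lattice $\C^n$ does PR when $n\geq4d-4$ \cite{CEHV}. Using $n$ independent point evaluations, this gives PR subspaces of dimension about $n/4$ in any $n$-dimensional $E$. None of these results controls the stability constant. On the side of stability, \cite[Theorem 5.1]{FOPT} finds an infinite dimensional SPR subspace inside every closed infinite dimensional subspace without almost disjoint sequences of a real order continuous lattice. We know of no earlier result extracting subspaces of proportional dimension that do complex SPR from the absence of almost disjoint pairs alone.\\

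We begin by identifying what the absence of disjoint pairs does characterize for complex scalars. The idea is due to Haagerup \cite{Haa}, who obtained the same bound for vectors $x\in\C^p$, $p$ prime, with $|x|=|\hat x|=1$. It consists in treating $f$ and $\overline f$ as independent variables.

\begin{prop}[Finite ambiguity]\label{prop:finite}
Let $E$ be an $n$-dimensional subspace of a complex Banach lattice. The following are equivalent:
\begin{enumerate}
\item $E$ has no disjoint pairs.
\item Every fiber of $\Phi$ has at most $\binom{2n-2}{n-1}$ elements.
\item Every fiber of $\Phi$ is finite.
\end{enumerate}
\end{prop}

\begin{proof}
$(1)\Rightarrow(2)$ Let $\pi:E\otimes\overline E\to C(\Omega)$ be the linear map with $\pi(f\otimes g)=fg$. By $(1)$, it vanishes at no non-zero elementary tensor. The classes of these tensors form the Segre variety $\Sigma\subseteq\PP(E\otimes\overline E)$, which has degree $\binom{2n-2}{n-1}$.

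Fix $0\neq f\in E$ and $\omega\in\Omega$ with $f(\omega)\neq0$, and consider the projective subspace $\Lambda=\PP(\pi^{-1}(\C|f|^2))$. If $[t]\in\Sigma\cap\Lambda$, then $\pi(t)$ is a non-zero multiple of $|f|^2$. Hence the projective algebraic set $\Sigma\cap\Lambda$ misses the hyperplane $\{[t]:\pi(t)(\omega)=0\}$, so it is finite. By B\'ezout's inequality \cite[Section 8.4]{Ful}, it has at most $\deg\Sigma$ points. Finally, each $g\in E$ with $|g|=|f|$ gives a point $[g\otimes\overline g]\in\Sigma\cap\Lambda$. This point determines the line $\C g$, and thus the class of $g$.\\

\noindent$(2)\Rightarrow(3)$ is clear.\\

\noindent$(3)\Rightarrow(1)$ If $u,v$ is a disjoint pair, the vectors $u+\lambda v$ with $|\lambda|=1$ are pairwise inequivalent and have the same modulus.
\end{proof}

This limits the number of perpendicular pairs, and a dimension count tells us when a generic subspace avoids them.

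\begin{theorem}[Phase retrieval in half the dimension]\label{thm:PR}
Let $E$ be an $n$-dimensional subspace of a complex Banach lattice.
\begin{enumerate}
\item If $E$ has no disjoint pairs and $d\leq\lceil n/2\rceil$, then almost every $d$-dimensional subspace of $E$ does PR. In particular, $E$ is the direct sum of two subspaces doing PR.
\item If $E=\overline E$, then no subspace of $E$ of dimension greater than $\lceil n/2\rceil$ does PR.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)$ We may assume that $d\geq2$. Dimensions of semialgebraic sets are real dimensions. Let $B\subseteq\PP(E)\times\PP(E)$ be the set of pairs of distinct lines $(\C f,\C g)$ with $|f|=|g|$. It is semialgebraic, and its projection to the first factor has finite fibers by Proposition~\ref{prop:finite}. Hence $\dim B\leq2n-2$. Let $I$ be the set of pairs $(b,F)$, where $b\in B$ and $F$ is a $d$-dimensional subspace containing both lines of $b$. Then
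\[
\dim I\leq2n-2+2(d-2)(n-d).
\]
The subspaces failing PR form the image of $I$ under $(b,F)\mapsto F$. Every non-empty fiber of this map has dimension at least $2$. Indeed, if $f,g\in F$ are independent and $|f|=|g|$, then for each $a\in\C$ with $|a|<1$ the vectors $f+ag$ and $\overline af+g$ are independent, and
\[
|f+ag|^2=(1+|a|^2)|f|^2+2\re(\overline af\overline g)=|\overline af+g|^2.
\]
Therefore the image has dimension at most
\[
2n-4+2(d-2)(n-d)=2d(n-d)-2(n+2-2d).
\]
Since $2d\leq n+1$, this is less than the dimension $2d(n-d)$ of the Grassmannian. For the last claim, note that almost every pair of subspaces of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ is complementary.\\

\noindent$(2)$ If $F\subseteq E$ and $2\dim F\geq n+2$, then $F\cap\overline F$ has dimension at least $2$. Being invariant under conjugation, it contains independent real vectors $u,v$. As observed in \cite{CPT}, the identity $|u+iv|=|u-iv|$ then rules out PR.
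\end{proof}

Both parts apply to the polynomials of degree less than $n$ in $C[0,1]$, so $\lceil n/2\rceil$ is optimal for every $n$.\\

We turn to stability. For $w\in C(\Omega)$, put $\nu(w)=\||w|^{1/2}\|$. This is the quantity used in \cite{CGH} to measure perpendicularity, since
\[
\nu\big(|u+v|^2-|u-v|^2\big)=2\big\||\re(u\overline v)|^{1/2}\big\|.
\]
It is subadditive, and $\nu(fg)\leq(\|f\|\|g\|)^{1/2}$ by \cite[Proposition 1.d.2]{LT}. If $E$ has no $\eps$-almost disjoint pairs, then the inequality $|fg|^{1/2}\geq|f|\wedge|g|$ and homogeneity give
\begin{equation}\label{eq:product}
\eps\,(\|f\|\|g\|)^{1/2}\leq\nu(fg)\leq(\|f\|\|g\|)^{1/2}\qquad(f\in E,\ g\in\overline E).
\end{equation}

We have to replace the dimension count by a covering estimate for the pairs with $\nu(|f|^2-|g|^2)\leq\delta$, where $\delta$ does not depend on $n$. The estimates available for real algebraic sets (see \cite{ZK} and its references) do not provide this, since our set has interior and need not be close to the set of exact solutions. We use pluripotential theory instead, and recall the necessary facts from \cite{BT} (see also \cite{Kli}).

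For $z\in\C^N$, let $|z|$ be the Euclidean norm, and let $dd^c=\frac i\pi\partial\overline\partial$. Every real-valued continuous plurisubharmonic (psh) function $u$ has a positive Monge--Amp\`ere measure $(dd^cu)^N$, which is determined locally by $u$. For two such functions $u,v$ we have $(dd^c(u+v))^N\geq(dd^cu)^N$. If they are defined on $\C^N$ and $\{u<v\}$ is bounded, the \emph{comparison principle} states that
\[
\int_{\{u<v\}}(dd^cv)^N\leq\int_{\{u<v\}}(dd^cu)^N.
\]
The measure of $\frac12\log(1+|z|^2)$ has total mass $1$, and that of $\log\max\{|z|,s\}$ is a probability measure on the sphere $|z|=s$.

The proof of the next lemma places a unit of Monge--Amp\`ere mass at each approximate zero and then bounds the total mass. Creating poles with a cut-off logarithm is a standard device (see, for instance, \cite{Dem}). Because our points are real, it costs a factor $1/r$ in place of the usual $1/r^2$, and this is what leads to the proportion $1/2$.

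\begin{lemma}[Counting approximate zeros]\label{lem:count}
There is an absolute constant $A\geq1$ with the following property. Let $a,b\geq1$ be integers, $N=a+b$, $R\geq3$, $0<r\leq1$ and $\delta=e^{-AR/r}$. Let $Q:\C^a\times\C^b\to[0,\infty)$ be a continuous function such that $\log Q$ is psh and
\begin{enumerate}
\item[(i)] $Q(z)/(1+|z|)$ is bounded;
\item[(ii)] $Q(x,y)\geq1$ whenever $|x|\leq3$ and $|y|\geq R$;
\item[(iii)] $|Q(z)-Q(z')|\leq R|z-z'|^{1/2}$ whenever $|z|,|z'|\leq2$.
\end{enumerate}
Then every $r$-separated subset of $\{z\in\R^N:|z|\leq1,\ Q(z)\leq\delta\}$ has at most $A^N(R/r)^a$ elements.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_k$ be points of this set at mutual distances at least $r$. The open balls $B(z_j,r/2)$ of $\C^N$ are disjoint and contained in $\{|z|<3/2\}$.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,1/4]$ and vanishes on $[1/3,\infty)$, and let $\kappa(\zeta)=\chi(|\zeta|)\log|\zeta|$. The Hessian of a radial function $h(|\zeta|)$ has eigenvalues $h''(|\zeta|)$ and $h'(|\zeta|)/|\zeta|$. Hence on $\{|\zeta|\geq1/5\}$ the Hessian of $\kappa$ is bounded in operator norm, independently of $N$. Consider also the convex function
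\[
\Gamma(z)=\big(1+|\im z|^2/r^2\big)^{1/2}.
\]
Where $|\im z|\leq r$, its Hessian in the variable $\im z$ is at least $2^{-3/2}r^{-2}$ times the identity, so its Levi form is at least $(12r^2)^{-1}$ times the identity. This applies on $B(z_j,r/2)$, because $z_j$ is real. Thus there is an absolute constant $A_0\geq1$ such that $A_0\Gamma(z)+\kappa((z-z_j)/r)$ is psh on $r/5<|z-z_j|<r/2$. Set
\[
A=12A_0,\qquad L=3A_0R/r,\qquad s=\delta^2.
\]
Then $\delta=e^{-4L}$ and $s=e^{-8L}\leq1/(8L)<r/10$.

Write $z=(x,y)$, let $\rho(z)=2L\log(|x|/3)$, and define
\[
v(z)=\max\{A_0\Gamma(z)-L,\ \rho(z)\}+\sum_{j=1}^k\max\Big\{\kappa\Big(\frac{z-z_j}r\Big),\ \log\frac sr\Big\}.
\]
The first term is psh. It equals $A_0\Gamma-L$ when $|x|\leq3/2$, since then $\rho\leq-2L\log2<-L$. The $j$-th summand equals the psh function $\log(\max\{|z-z_j|,s\}/r)$ on $B(z_j,r/4)$, equals $\kappa((z-z_j)/r)$ outside $B(z_j,s)$, and vanishes outside $B(z_j,r/3)$. It follows that $v$ is continuous and psh on $\C^N$.

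Next we use $Q$ to slow down the growth in the variable $y$. Let
\[
D_0=\{|x|\leq3,\ |y|\leq R\},\qquad D=\{|x|<4,\ |y|<R+1\}.
\]
On $D$ we have $\Gamma\leq1+(R+5)/r\leq3R/r$, so $A_0\Gamma-L\leq0$. Outside $D_0$, the sum in the definition of $v$ vanishes and, by (ii), $\max\{\rho,4\log Q\}\geq0$. Therefore the two formulas
\[
w=\max\{v,4\log Q\}\ \text{ on }D,\qquad w=\max\{\rho,4\log Q\}\ \text{ on }\C^N\setminus D_0
\]
agree on $D\setminus D_0$, and define a real-valued continuous psh function on $\C^N$.

On $B(z_j,2s)$, condition (iii) gives $Q\leq\delta+R\sqrt{2s}\leq2R\delta$. Since $\log(2R)\leq L$, on this ball
\[
4\log Q\leq-12L<-9L=-L+\log s\leq v.
\]
Hence $w=v$ there, so $w$ is the sum of a psh function and $\log\max\{|z-z_j|,s\}$. Each of these disjoint balls thus has mass at least $1$, and
\begin{equation}\label{eq:mass}
k\leq\int_{\C^N}(dd^cw)^N.
\end{equation}

Finally, let $\psi(x,y)=L\log(1+|x|^2)+2\log(1+|y|^2)$. By (i), and since $L\geq2$, the function $w-\psi$ is bounded above. So $\{t\psi<w+c\}$ is bounded for all $t>1$ and $c>0$. We apply the comparison principle, and let first $c\to\infty$ and then $t\to1$, to obtain
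\[
\int_{\C^N}(dd^cw)^N\leq\int_{\C^N}(dd^c\psi)^N=\binom Na(2L)^a4^b\leq A^N(R/r)^a.
\]
Together with \eqref{eq:mass}, this proves the lemma.
\end{proof}

We will combine this with a union bound, in the manner of the volumetric proofs of Kashin's theorem \cite{ST}. Random subspaces are taken with respect to the unitarily invariant probability.

\begin{lemma}\label{lem:random}
Let $f,g\in\C^n$ be orthonormal, $2\leq d<n$ and $0<t\leq1/2$. A random $d$-dimensional subspace $F$ satisfies both $\dist(f,F)\leq t$ and $\dist(g,F)\leq t$ with probability at most $16^nt^{4(n-d)}$.
\end{lemma}

\begin{proof}
Put $m=n-d$. If $\xi$ is uniform on the sphere of $\C^k$ and $P$ is an orthogonal projection of rank $m<k$, then $|P\xi|^2$ has the beta distribution with parameters $(m,k-m)$. This is the law of the $m$-th smallest of $k-1$ independent uniform points of $[0,1]$. Hence $|P\xi|\leq\theta$ has probability at most $2^k\theta^{2m}$, for every $\theta>0$.

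By invariance, we may fix $F$ and choose the pair $f,g$ at random. The event $\dist(f,F)\leq t$ has probability at most $2^nt^{2m}$. Condition on such an $f$, so that $g$ is uniform on the sphere of $f^\perp$. For $w\in F^\perp$, the vector $w'=w-\la w,f\ra f$ satisfies $|w'|\geq|w|/2$ and $\la g,w'\ra=\la g,w\ra$. The vectors $w'$ therefore form an $m$-dimensional subspace of $f^\perp$, and $\dist(g,F)\leq t$ forces the projection of $g$ on it to have norm at most $2t$. This has probability at most $2^n(2t)^{2m}$. Multiplying the two bounds gives the result.
\end{proof}

We can now treat subspaces which are close to Euclidean. Here the lattice is arbitrary.

\begin{theorem}[The Euclidean case]\label{thm:euclid}
For all $\eps>0$, $K\geq1$ and $0<\alpha<1/2$ there is $C=C(\eps,K,\alpha)$ with the following property. Let $E$ be an $n$-dimensional subspace of a complex Banach lattice without $\eps$-almost disjoint pairs, and let $\|\cdot\|_H$ be a Hilbert norm on $E$ with $\|\cdot\|\leq\|\cdot\|_H\leq K\|\cdot\|$. If $d\leq\alpha n$, then a random $d$-dimensional subspace of $(E,\|\cdot\|_H)$ does $C$-SPR with probability at least $1-2^{-n}$.
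\end{theorem}

\begin{proof}
We may assume that $\eps\leq1$ and, since lines do $1$-SPR, that $d\geq2$. With $A$ as in Lemma~\ref{lem:count}, set
\[
R=\frac{32K^2}{\eps^2},\qquad r=(500A^2RK^2)^{-1/(1-2\alpha)},\qquad\delta=e^{-AR/r},\qquad C=\frac{3K}{\delta^2}.
\]
Let $\mathcal N$ be a $\frac12$-net in the unit sphere of $(E,\|\cdot\|_H)$ with at most $5^{2n}$ elements. For $e\in\mathcal N$, let $\mathcal B_e$ be the set of orthogonal pairs $(f,g)\in E\times E$ such that
\begin{gather*}
\la g,e\ra=\tfrac12,\qquad\|f\|_H^2+\|g\|_H^2\leq1,\\
\min\{\|f\|_H,\|g\|_H\}\geq\tfrac1{4K},\qquad\nu\big(|g|^2-|f|^2\big)\leq\delta.
\end{gather*}

\noindent\emph{Step 1: a subspace $F$ failing $C$-SPR contains a pair from some $\mathcal B_e$.} We use the orthogonal reduction of \cite{AAFG,FOPT}. Take $f_0,g_0\in F$ violating the SPR inequality, and rotate $g_0$ so that $\la f_0,g_0\ra\geq0$. Write $f_0=u+v$ and $g_0=u-v$. Then $\la u,v\ra$ is real and $0<\|v\|_H\leq\|u\|_H$. With $t=\|v\|_H/\|u\|_H$, the vectors $f=tu+v$ and $g=tu-v$ are orthogonal. At every point where $u$ and $v$ do not both vanish,
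\[
\big||f|-|g|\big|=\frac{4|\re(u\overline v)|}{|u+v/t|+|u-v/t|}\leq\frac{4|\re(u\overline v)|}{|u+v|+|u-v|}=\big||f_0|-|g_0|\big|,
\]
because $s\mapsto|u+sv|+|u-sv|$ is even and convex on $\R$. Since $f-g=f_0-g_0$, we get $C\||f|-|g|\|<\|f-g\|_H$.

After scaling and possibly exchanging the vectors, $\|f\|_H\leq\|g\|_H=1$. Then $\||f|-|g|\|<\sqrt2/C\leq1/(2K)$, and so
\[
\|f\|_H\geq\|g\|-\frac1{2K}\geq\frac1{2K},\qquad\nu\big(|g|^2-|f|^2\big)\leq\big(2\,\||f|-|g|\|\big)^{1/2}\leq\delta.
\]
Choose $e\in\mathcal N$ with $\|g-e\|_H\leq1/2$, so that $\re\la g,e\ra\geq7/8$. The scalar $\lambda=1/(2\la g,e\ra)$ satisfies $1/2\leq|\lambda|\leq4/7$, and hence $(\lambda f,\lambda g)\in\mathcal B_e$.\\

\noindent\emph{Step 2: each $\mathcal B_e$ contains an $r$-net with at most $A^{4n}(R/r)^{2n}$ elements}, for the Hilbert norm of $E\times E$. Complete $e$ to an orthonormal basis $e_1=e,e_2,\dots,e_n$. Put $e_j^+=e_j$ and $e_j^-=\overline{e_j}$, and let $\|\overline h\|_H=\|h\|_H$ define the Hilbert norm of $\overline E$. For $x=(x',x'')\in\C^{2n}$ and $y=(y',y'')\in\C^{2n-2}$, define
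\[
f_\pm(x)=\sum_{j=1}^n(x_j'\pm ix_j'')e_j^\pm,\qquad g_\pm(y)=\frac12e_1^\pm+\sum_{j=2}^n(y_j'\pm iy_j'')e_j^\pm.
\]
For $z=(x,y)$, let
\[
w_z=g_+(y)g_-(y)-f_+(x)f_-(x),\qquad Q(z)=\nu(w_z).
\]
The map $z\mapsto(f_+,g_+)$ is an isometry from $\R^{4n-2}$ onto $\{(f,g):\la g,e\ra=1/2\}$, and $w_z=|g_+|^2-|f_+|^2$ for real $z$. So $\mathcal B_e$ is isometric to a subset of $\{z\in\R^{4n-2}:|z|\leq1,\ Q(z)\leq\delta\}$. As a maximal $r$-separated subset is an $r$-net, it suffices to check the hypotheses of Lemma~\ref{lem:count} with $a=2n$ and $b=2n-2$.

The function $Q$ is continuous. Let $\mu$ range over the measures on $\Omega$ induced by the positive functionals on $\hat X$ of norm at most $1$. For every complex linear form $\ell$,
\[
|e^{\ell(z)}|\,Q(z)=\sup_\mu\int_\Omega\big|e^{2\ell(z)}w_z(\omega)\big|^{1/2}\,d\mu(\omega).
\]
Since $w_z(\omega)$ is a polynomial in $z$, each integral satisfies the sub-mean value inequality on complex lines, and so does the supremum. Thus $|e^\ell|Q$ is psh for every $\ell$, which is the classical criterion for $\log Q$ to be psh.

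By the parallelogram law,
\[
\|f_+\|_H^2+\|f_-\|_H^2=2|x|^2,\qquad\|g_+\|_H^2+\|g_-\|_H^2=\tfrac12+2|y|^2.
\]
Both norms $\|g_\pm\|_H$ are at least $1/2$, and one of them is at least $|y|$. So \eqref{eq:product} and the subadditivity of $\nu$ yield
\[
\frac\eps K\Big(\frac{|y|}2\Big)^{1/2}-|x|\leq Q(x,y)\leq|x|+\Big(\frac14+|y|^2\Big)^{1/2}.
\]
This gives (i) and, by the choice of $R$, also (ii). On $\{|z|\leq2\}$, the four maps $f_\pm,g_\pm$ are bounded by $3$ and $\sqrt2$-Lipschitz. Hence $w_z-w_{z'}$ is a sum of four products, each with one factor of norm at most $3$ and one of norm at most $\sqrt2|z-z'|$. Therefore $|Q(z)-Q(z')|\leq\nu(w_z-w_{z'})\leq9|z-z'|^{1/2}$, which gives (iii).\\

\noindent\emph{Step 3: the union bound.} If $F$ fails $C$-SPR, then there is a pair in one of the nets of Step 2 with both vectors within distance $r$ of $F$. Normalizing them, we get an orthonormal pair within distance $4Kr\leq1/2$ of $F$. By Lemma~\ref{lem:random}, the probability that this happens for some pair in the nets is at most
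\[
5^{2n}A^{4n}\Big(\frac Rr\Big)^{2n}16^n(4Kr)^{4(n-d)}\leq\big(320A^2RK^2r^{1-2\alpha}\big)^{2n}=\Big(\frac{16}{25}\Big)^{2n}\leq2^{-n}.\qedhere
\]
\end{proof}

The proof gives $\log C\leq(cK/\eps)^{c/(1-2\alpha)}$ for an absolute constant $c$. In $L_2(\mu)$ we can take $K=1$, and the choice $\alpha=3/7$ yields a splitting of Kashin type. Namely, every subspace of finite dimension $n\geq5$ without $\eps$-almost disjoint pairs is the orthogonal sum of three subspaces doing SPR with a constant depending only on $\eps$.

Theorem~\ref{thm:euclid} also applies to frames. Suppose that a frame for $\C^n$ has analysis operator $U$, upper frame bound $B$ and the $\sigma$-strong complement property. The latter means that, in every splitting of the frame in two, one part has lower frame bound $\sigma^2$. Splitting according to which of $|Ux|$ and $|Uy|$ is smaller, we find that $\||Ux|\wedge|Uy|\|\geq\sigma/\sqrt B$ whenever $\|Ux\|=\|Uy\|=1$. So, for every $\alpha<1/2$, the frame does complex SPR on a subspace of dimension $\lfloor\alpha n\rfloor$, with a constant depending only on $\alpha$ and $\sigma/\sqrt B$.\\

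In a lattice of finite cotype, the Euclidean structure comes from the absence of almost disjoint pairs. We use the following consequence of \cite{BM} and \cite{ST} (see \cite[Chapters 6 and 10]{Pis}). Given $\tau\geq1$ and $\gamma<1$, there is $K$ such that every real $m$-dimensional normed space with cotype $2$ constant at most $\tau$ has a subspace of dimension at least $\gamma m$ which is $K$-isomorphic to a Hilbert space.

\begin{prop}\label{prop:section}
Let $X$ have finite cotype, and let $\eps>0$ and $0<\beta<1$. There is $K=K(X,\eps,\beta)$ such that every $n$-dimensional subspace $E\subseteq X$ without $\eps$-almost disjoint pairs has a subspace $E_0$ of dimension at least $\beta n$ carrying a Hilbert norm with $\|\cdot\|\leq\|\cdot\|_H\leq K\|\cdot\|$.
\end{prop}

\begin{proof}
Let $X$ be $q$-concave with constant $M$, and fix a unit vector $e\in E$. Take unit vectors $f_j\in E$ and convex coefficients $t_j$, and let $h_j=|f_j|\wedge|e|$. Then $\|h_j\|>\eps$ and $h_j^q\leq|f_j||e|^{q-1}$. By \cite[Proposition 1.d.2]{LT},
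\[
\eps\leq\Big(\sum_jt_j\|h_j\|^q\Big)^{1/q}\leq M\Big\|\Big(\sum_jt_j|f_j|\Big)^{1/q}|e|^{1-1/q}\Big\|\leq M\Big\|\sum_jt_j|f_j|\Big\|^{1/q}.
\]
So the convex hull of $\{|f|:f\in E,\ \|f\|=1\}$ misses the open ball of $\hat X$ of radius $c=(\eps/M)^q$. By the Hahn--Banach theorem, some functional of norm one is at least $c$ on this convex hull. Replacing it by its modulus, we obtain a positive measure $\mu$ on $\Omega$ with
\[
c\|f\|\leq\int_\Omega|f|\,d\mu\leq\|f\|\qquad(f\in E).
\]
Since $L_1(\mu)$ has cotype $2$, the cotype $2$ constant of $E$ as a real space is bounded in terms of $c$. Hence there are $K=K(c,\beta)$ and a real subspace $V\subseteq E$ of real dimension at least $(1+\beta)n$, with a Euclidean norm satisfying $\|\cdot\|\leq\|\cdot\|_V\leq K\|\cdot\|$. The complex subspace $E_0=V\cap iV$ has complex dimension at least $\beta n$, and $\|f\|_H^2=\frac12(\|f\|_V^2+\|if\|_V^2)$ defines a complex Hilbert norm on it with the required bounds.
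\end{proof}

Without cotype, almost perpendicular pairs can be much harder to avoid. To remove almost disjoint pairs while keeping real vectors real, we use the isometric embedding
\[
T:\ell_\infty^N\to\ell_\infty^{N\times N},\qquad(Tx)_{jl}=\frac{x_j+x_l}2,
\]
which is one half of the overlapping scheme of \cite[Lemma 2.6]{GHT}. For unit vectors $x,y$ we have
\begin{equation}\label{eq:T}
\big\||Tx|\wedge|Ty|\big\|\geq\frac13.
\end{equation}
To see this, let $|x_j|=|y_l|=1$. Use the coordinate $(j,j)$ if $|y_j|\geq1/3$, the coordinate $(l,l)$ if $|x_l|\geq1/3$, and the coordinate $(j,l)$ otherwise.

\begin{prop}\label{prop:infty}
Let $n$ be large enough and $N=4n^3$. There is an $n$-dimensional subspace $E\subseteq T(\ell_\infty^N)$ such that, for all $C\geq1$, every subspace of $E$ doing $C$-SPR has dimension at most $200\,C\sqrt{n\log n}$.
\end{prop}

\begin{proof}
Let $\vp_1,\dots,\vp_N$ be independent and uniform on the sphere of $\C^n$, and let $\tau=(8\log n/(n-1))^{1/2}$. Fix an orthogonal projection $P$ of rank $k\geq32$. Call an index $j$ \emph{good} for $P$ if
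\[
\la P\vp_j,\vp_j\ra\geq\frac k{2n}\qquad\text{and}\qquad|\la P\vp_j,\vp_l\ra|\leq\tau\quad\text{for all }l\neq j.
\]
The variable $\la P\vp_j,\vp_j\ra$ has mean $k/n$ and variance at most $k/n^2$, so the first condition fails with probability at most $4/k\leq1/8$. By Hoeffding's inequality, it fails for $N/4$ or more indices with probability at most $e^{-n^3/8}$.

For the second condition, join $j\neq l$ by an edge if $|\la P\vp_j,\vp_l\ra|>\tau$. Given $\vp_l$, this has probability at most $(1-\tau^2)^{n-1}\leq n^{-8}$. Removing leaves one at a time, we see that a prescribed forest with $s$ edges is present with probability at most $n^{-8s}$. If $N/2$ or more vertices are not isolated, then the graph contains a forest with $N/4=n^3$ edges. The probability of this is at most $(N^2n^{-8})^{n^3}\leq e^{-n^3/8}$. Thus $P$ has at least two good indices, except with probability at most $2e^{-n^3/8}$.

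The orthogonal projections of rank at least $32$ lie in the unit ball of the Hermitian matrices, so they contain a $\frac1n$-net for the operator norm with at most $(3n)^{n^2}$ elements. For large $n$, we can therefore fix vectors $\vp_j$ which span $\C^n$ and for which every member of the net has two good indices. Projections at distance less than $1$ have the same rank. Hence, for \emph{every} $P$ of rank $k\geq32$, there are two indices $j$ with
\begin{equation}\label{eq:peak}
\la P\vp_j,\vp_j\ra\geq\frac k{4n}\qquad\text{and}\qquad|\la P\vp_j,\vp_l\ra|\leq2\tau\quad\text{for all }l\neq j.
\end{equation}

Let $U\xi=(\la\xi,\vp_l\ra)_{l\leq N}$ and $E=TU(\C^n)$. Suppose that $F\subseteq E$ does $C$-SPR and has dimension $k$, where we may assume that $k\geq32$. Write $F=TUP(\C^n)$ with $P$ of rank $k$, and put $\sigma=8\tau n/k$. The two indices in \eqref{eq:peak} give vectors $x,y$ of the form $UP\vp_j/\la P\vp_j,\vp_j\ra$ which lie within distance $\sigma$ of two distinct coordinate vectors $x_0,y_0$ of $\ell_\infty^N$. Let $f=T(x+iy)$ and $g=T(x-iy)$, which belong to $F$. Since $Tx_0$ and $Ty_0$ are real, $\||f|-|g|\|\leq4\sigma$. On the other hand, for $|\lambda|=1$,
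\[
\|f-\lambda g\|\geq\max\{|1-\lambda|,|1+\lambda|\}-4\sigma\geq\sqrt2-4\sigma.
\]
So $\sqrt2\leq8\sigma C=64\tau nC/k$. As $\tau\leq4(\log n/n)^{1/2}$, the bound on $k$ follows.
\end{proof}

Putting these results together, we obtain the main theorem.

\begin{theorem}[Stable phase retrieval in half the dimension]\label{thm:main}
Let $X$ be a complex Banach lattice. The following are equivalent:
\begin{enumerate}
\item $X$ has finite cotype.
\item For every $\eps>0$ and $0<\alpha<1/2$ there is $C$ such that, for all $n$, every $n$-dimensional subspace of $X$ without $\eps$-almost disjoint pairs has a subspace of dimension $\lfloor\alpha n\rfloor$ doing $C$-SPR.
\item For every $\eps>0$ there are $\alpha>0$ and $C$ for which the conclusion of $(2)$ holds.
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$ Choose $\alpha<\alpha'<1/2$, and let $K$ be given by Proposition~\ref{prop:section} for $\beta=\alpha/\alpha'$. For $E$ as in $(2)$, the subspace $E_0$ satisfies $\lfloor\alpha n\rfloor\leq\alpha'\dim E_0$. Theorem~\ref{thm:euclid}, applied to $E_0$, gives the conclusion with $C=C(\eps,K,\alpha')$.\\

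\noindent$(2)\Rightarrow(3)$ is clear.\\

\noindent$(3)\Rightarrow(1)$ Suppose that $X$ does not have finite cotype, and let $E$ be as in Proposition~\ref{prop:infty}. Sending the coordinate vectors to suitable disjoint positive vectors, we obtain a lattice embedding $J:\ell_\infty^{N\times N}\to X$ with $\|x\|\leq\|Jx\|\leq2\|x\|$. By \eqref{eq:T}, $J(E)$ has no $\frac17$-almost disjoint pairs. If $F\subseteq E$ and $J(F)$ does $C$-SPR, then $F$ does $2C$-SPR, so $\dim F\leq400\,C\sqrt{n\log n}$. Since $n$ can be arbitrarily large, $(3)$ fails for $\eps=1/7$.
\end{proof}

We do not know whether $\alpha=1/2$ can be allowed in $(2)$. No larger value can.

\begin{rem}
For every infinite dimensional complex Banach lattice $X$ there is $\eps>0$ such that, for all $n$, $X$ contains an $n$-dimensional subspace without $\eps$-almost disjoint pairs in which no subspace of dimension greater than $\lceil n/2\rceil$ does PR.
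\end{rem}

\begin{proof}
By Theorem~\ref{thm:PR}(2), it is enough to find $n$-dimensional subspaces $E=\overline E$ without $\eps$-almost disjoint pairs. Krivine's theorem \cite{Kri}, applied to a disjoint sequence in $\hat X$, gives $1\leq p\leq\infty$ such that every $\ell_p^m$ is $2$-lattice isomorphic to a sublattice of $X$. So we only need such subspaces in the spaces $\ell_p^m$, with $\eps$ depending on $p$ alone. For $p=\infty$, take $T(\ell_\infty^n)$ and use \eqref{eq:T}.

For $p<\infty$, consider the complex span in $L_p$ of independent real standard Gaussian variables $\gamma_1,\dots,\gamma_n$. If $f$ belongs to it and $\|f\|_2=1$, then $\|f\|_p\leq2\|\gamma_1\|_p$. Moreover, $\re f$ or $\im f$ is a Gaussian of variance at least $1/2$, so $|f|<1/4$ has probability at most $1/3$. For two such functions, $|f|\wedge|g|\geq1/4$ with probability at least $1/3$. Consequently $\||f|\wedge|g|\|_p\geq(24\|\gamma_1\|_p)^{-1}$ for all $f,g$ in the span with $\|f\|_p=\|g\|_p=1$. Approximating the $\gamma_j$ closely enough by real simple functions, we keep half of this bound and obtain the required subspace of some $\ell_p^m$.
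\end{proof}

\end{document}
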